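# The Power of Recruiting in Thick Matching Markets: Logarithmically Many Sellers per Neighborhood Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Bulow–Klemperer-style competition complexity when buyers and sellers can trade only along the edges of a public compatibility graph. Values and costs are i.i.d. from $F_B$ and $F_S$, independently of the graph, and the graph is generated by i.i.d. trader locations. We assume that the network is *$\delta$-thick*. This holds, whatever the geometry, if every trader is compatible with a $\delta$ fraction of the opposite population.

When there are $m\ge n$ buyers and $n$ sellers and $F_B\succeq_{\rm FSD}F_S$, we prove that $O(\delta^{-1}\log(2+\delta n))$ additional sellers let a prior-independent, dominant-strategy, strongly budget-balanced clock auction match the first-best Gains From Trade (GFT) of the original market. On the complete graph, two sellers were known to suffice. We show that no constant suffices if edges are present independently with any fixed probability $\delta<1$. In the worst case over $F_B\succeq_{\rm FSD}F_S$, every dominant-strategy, individually rational mechanism that never runs a deficit needs $\Omega(\log n)$ additional sellers, even if it is randomized and knows the prior.

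Recruiting on both sides removes the logarithm. For $m=n$ and $F_B\succeq_{\rm FSD}F_S$, $\lceil 6/\delta\rceil$ traders per side suffice, and $\Omega(1/\delta)$ are necessary in the worst case. Under the same dominance assumption and without recruitment, the auction obtains a $1-6/d$ fraction of the first-best GFT on every fixed $d$-regular bipartite graph.

## 1 Introduction

Private information makes efficient trade incompatible with voluntary participation and budget balance [14]. Following Bulow and Klemperer [7], one can measure this cost in traders: how many must be recruited before a simple mechanism earns the first-best GFT of the original market?

Babaioff, Goldner, and Gonczarowski [2] raised this question for double auctions. They showed that no finite number works without a distributional assumption, and gave polynomial bounds when values first-order stochastically dominate costs. Cai, Liaw, Mehta, and Zhao [9] showed that a constant number on each side then suffices. Recently, Cai, Gupta, Jiang, Liaw, Mehta, Velegkas, Wang, and Zhao [8] proved that two recruits on the smaller side are enough, and that this is optimal.

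These results assume that every buyer can trade with every seller. The motivating platforms are different: a rider can use only nearby drivers, and a guest only suitable listings. They are *matching markets*, in which no two traders need have the same potential partners. Such a market has many local prices. The regions that share a price depend on the realized values, and trade reduction can lose a trade in each region. We ask how many recruits compensate for these losses.

### 1.1 Our Results

Throughout, values and costs are i.i.d. on each side and independent of the network. A *population* specifies a distribution of locations for each side and the probability that two locations are compatible. Recruits are fresh draws from the population.

A population is *$\delta$-regular* if every trader is compatible with a $\delta$ fraction of the other side. Examples include $1/\delta$ equal disjoint submarkets, independent random edges, and uniformly placed traders on a torus who can trade within a fixed radius. A buyer's neighborhood then contains $\delta n$ sellers on average, and $c$ recruits add $\delta c$ sellers to it. Our upper bounds need only the weaker condition of *$\delta$-thickness* (Definition 2.1), which permits unequal degrees and local imbalances.

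We analyze a descending-price auction that we call *Clock Trade Reduction* (CTR). It is prior-independent, dominant-strategy incentive-compatible (DSIC), and individually rational (IR), and each buyer pays exactly what her seller receives. We write $\mathrm{CTR}(m,n)$ and $\mathrm{OPT}(m,n)$ for its expected GFT and the expected first-best GFT.

**Theorem 1.1 (Recruiting the Smaller Side).** *Consider a $\delta$-thick population with $m\ge n\ge1$ and $F_B\succeq_{\rm FSD}F_S$. Then*
$$\mathrm{CTR}(m,n+c)\ge \mathrm{OPT}(m,n)\qquad\text{for}\qquad c=\left\lceil\frac{25+6\ln(1+\delta n)}{\delta}\right\rceil .$$

At $\delta=1$ the logarithm is unnecessary [8]. For every $\delta<1$ it is necessary, even under weak budget balance (WBB), which lets one trade subsidize another at the same report profile.

**Theorem 1.2 (Logarithmically Many Sellers Are Necessary).** *Fix $\delta\in(0,1)$ and let each pair be compatible independently with probability $\delta$. For all sufficiently large $n$, there are $F_B\succeq_{\rm FSD}F_S$ on $[0,1]$ with the following property. If $c\le\frac15\log_{1/(1-\delta)}n$, then every DSIC, IR, and WBB mechanism $\mathcal M$, possibly randomized and prior-dependent, has*
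$$\mathrm{GFT}_{\mathcal M}(n,n+c)<\mathrm{OPT}(n,n).$$

For each $\delta\le1/2$ and all large $n$, the two bounds agree up to an absolute constant: the worst-case number of sellers needed is $\Theta(\delta^{-1}\log n)$.

**Extension to fixed graphs and arbitrary distributions.** Define the *market volume*
$$K:=\sup_x\min\{m\Pr[b\ge x],\ n\Pr[s\le x]\}.$$
Stochastic dominance implies $K\ge mn/(m+n)$. The next result is a network analogue, in expectation, of McAfee's $1-1/k$ guarantee for $k$ efficient trades [13].

**Theorem 1.3 (Efficiency Without Recruitment).** *In every $\delta$-thick market, for any $F_B,F_S$ with $K>0$,*
$$\mathrm{CTR}\ge\Bigl(1-\frac3{\delta K}\Bigr)\mathrm{OPT}.$$
*In particular, if $F_B\succeq_{\rm FSD}F_S$, then $\mathrm{CTR}\ge(1-6/d)\,\mathrm{OPT}$ on every fixed $d$-regular bipartite graph.*

**Theorem 1.4 (Two-Sided Recruitment).**

*(a) Consider a $\delta$-thick population and any $F_B,F_S$ with $K>0$. If $m'/m$ and $n'/n$ are both at least $1+3/(\delta K)$, then $\mathrm{CTR}(m',n')\ge\mathrm{OPT}(m,n)$. In particular, $\lceil6/\delta\rceil$ recruits per side suffice when $m=n$ and $F_B\succeq_{\rm FSD}F_S$.*

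*(b) Consider any $\delta$-regular population, with $F_B=F_S$ uniform on $[0,1]$ and $n=\lceil1/(5\delta)\rceil$. If $c\le1/(160\delta)$, then every DSIC, IR, and WBB mechanism has $\mathrm{GFT}_{\mathcal M}(n+c,n+c)<\mathrm{OPT}(n,n)$.*

| Network | Augmented side | Upper bound | Lower bound |
|---|---|---|---|
| Complete | Sellers ($m\ge n$) | $2$ [8] | $2$ [8] |
| $\delta$-thick | Sellers ($m\ge n$) | $O(\delta^{-1}\log(2+\delta n))$ | $\Omega(\delta^{-1}\log n)$ for $\delta\le\frac12$, large $n$ |
| $\delta$-thick | Both ($m=n$), per side | $\lceil6/\delta\rceil$ | $\Omega(1/\delta)$ for worst-case $n$ |

*Table 1: Recruits needed under $F_B\succeq_{\rm FSD}F_S$. Lower bounds are worst-case within each row. The last two rows are new.*

### 1.2 Proof Overview

**Upper bound.** As in [8], we write GFT as an integral over prices. The traders who accept a given price induce a random subgraph. Call a trader *safe* if adding a twin of her would enlarge its maximum matching. Call her *critical* if the matching needs her but has no use for her twin. CTR loses a trade exactly when a buyer is critical at the price equal to her value.

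In a general network we have no formula for the number of critical traders. We bound it using the fact that every edge has a safe endpoint or two critical endpoints. Averaging this fact over a well-spread fractional matching gives a differential inequality (Lemma 3.4). After integrating over prices, it says roughly that
$$\bigl(1+\Omega(\delta)\bigr)L_k\le L_{k-1}+3\bigl(\mathrm{OPT}(m,k)-\mathrm{OPT}(m,k-1)\bigr),$$
where $L_k$ is the loss of CTR with $k$ sellers. Thus each recruit shrinks the existing loss by a fixed factor, and creates new loss only in proportion to the surplus he adds.

**Lower bound.** We construct a market whose first best serves almost every buyer with positive value. The mechanism must then serve low-value buyers, which limits its revenue. It must also serve high-value buyers who have no cheap neighbor. This gives a rent to any seller who is the *only* cheap neighbor of a high-value buyer. Having one cheap neighbor is $\Theta(n)$ times likelier than having none, and the rent exceeds the revenue.

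### 1.3 Related Work

**Trade reduction in networks.** Babaioff, Cai, Gonczarowski, and Zhao [1] extend trade reduction to matching markets. Their ex-post guarantee requires large classes of traders with identical neighborhoods, and is vacuous when all neighborhoods differ. The mechanisms for spatial markets in [3, 15] lose at most one trade per component of the realized trading pattern. Chu and Shen [10] obtain asymptotic efficiency with pair-specific transaction costs.

CTR builds on these mechanisms. On the complete graph it is the SBBA mechanism of Segal-Halevi, Hassidim, and Aumann [15], with their lottery replaced by a rule that ignores the remaining sellers' costs. To our knowledge, testing a buyer against her own duplicate goes back to [10]. Our contribution is the analysis of the loss and the lower bounds.

**Approximating gains from trade.** In matching markets, the best Bayesian mechanism achieves half of the first-best GFT [4]; see also [12], [5] for simple mechanisms, and [6] for multidimensional markets. These results allow non-identical priors, which ours do not. They use the prior and lose a constant factor.

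### 1.4 Paper Organization

Section 2 gives the model and the mechanism. Sections 3 and 4 prove Theorems 1.1 and 1.2, and Section 5 proves Theorems 1.3 and 1.4. Omitted proofs are in the appendices.

## 2 Model and Preliminaries

A *market* has $m$ unit-demand buyers and $n$ unit-supply sellers. The values $b_i\sim F_B$ and costs $s_j\sim F_S$ are independent, and $\mathbb E(b-s)^+<\infty$. Atoms are allowed. We write $\bar F_B=1-F_B$, and $F_B\succeq_{\rm FSD}F_S$ means $F_B\le F_S$ pointwise.

Buyers have locations $u_i$ and sellers have locations $v_j$, all mutually independent. Given the locations, each pair $ij$ is an edge of the graph $G$ independently with probability $W(u_i,v_j)$. The locations and $G$ are independent of the values and costs. A *population* has i.i.d. locations on each side, and so defines a market for every $(m,n)$. A *fixed graph* is the case of deterministic locations and $W\in\{0,1\}$.

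Let $\nu$ denote maximum matching size. Let $H(t,\lambda)$ be the subgraph of $G$ induced by independently keeping each buyer with probability $t$ and each seller with probability $\lambda$. Set $\phi(t,\lambda):=\mathbb E\,\nu(H(t,\lambda))$.

**Definition 2.1 (Thickness).** For $t,\lambda\in(0,1]$, a *fluid matching* is a family of weights $f_{ij}=g_{ij}(u_i,v_j)\,\mathbb I[ij\in G]\ge0$ such that, almost surely, for all $i$ and $j$,
$$\lambda\sum_{j'}\mathbb E[f_{ij'}\mid u_i]\le1,\qquad t\sum_{i'}\mathbb E[f_{i'j}\mid v_j]\le1 .$$
Its *size* is $t\lambda\sum_{i,j}\mathbb Ef_{ij}$. For $\delta\in(0,1]$, a market is *$\delta$-thick* if, for all $t,\lambda$, some fluid matching of maximum size satisfies
$$f_{ij}\le\frac1{\delta\max(mt,n\lambda)}\qquad\text{for all }i,j.$$
A population is $\delta$-thick if all of its markets are.

Informally, the ex-ante matching problem can be solved while spreading trade over a $\delta$ fraction of the longer side. A market is *$\delta$-regular* if $\sum_j\Pr[ij\in G\mid u_i]=\delta n$ for every $i$ and $\sum_i\Pr[ij\in G\mid v_j]=\delta m$ for every $j$.

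**Lemma 2.2.** *Some fluid matching has size $\phi(t,\lambda)$. Moreover, the following are $\delta$-thick:*

*(a) every $\delta$-regular market, and every market obtained from one by increasing $W$;*

*(b) every population with $W\in\{0,1\}$ in which each location has probability at least $\delta$.*

### 2.1 Mechanisms and Incentives

A mechanism sees $G$ and the reports, and chooses a possibly random matching of $G$ together with payments. Let $x_i^B,x_j^S$ be the trade probabilities, $p_i^B$ the expected payments, and $p_j^S$ the expected receipts. Utilities are $b_ix_i^B-p_i^B$ and $p_j^S-s_jx_j^S$.

DSIC means that truthful reporting maximizes utility, IR that truthful utility is non-negative, and WBB that $\sum_ip_i^B\ge\sum_jp_j^S$. As in [8], these conditions are imposed at every report profile, here for every $G$. The GFT of a matching is the sum of $b_i-s_j$ over its edges, and OPT is the expectation of the maximum GFT.

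### 2.2 Clock Trade Reduction

Let $H$ be an induced subgraph of $G$. A vertex $z\in H$ is *essential* if $\nu(H-z)<\nu(H)$. It is *safe* if adding a twin of $z$, with the same neighbors, increases $\nu(H)$. It is *critical* if it is essential but not safe. These are the classes of the Dulmage–Mendelsohn decomposition [11]. A buyer $i$ and a seller $j$ are *complementary* if $j$ is essential in $H$ but not in $H-i$.

**Lemma 2.3.**

*(a) An essential vertex stays essential, and a safe vertex stays safe, if other vertices on its side are deleted or vertices on the opposite side are added.*

*(b) Safe vertices are essential. A vertex is safe if and only if it has an inessential neighbor. Hence every edge has a safe endpoint or two critical endpoints.*

*(c) If $zw$ belongs to a maximum matching, then $z$ is safe if and only if $w$ is inessential. Hence each edge of that matching has exactly one of the following: a safe buyer, a safe seller, or two critical endpoints.*

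*(d) The number of edges with two critical endpoints is at most the number of complementary pairs.*

**Definition 2.4 (CTR).** Process the traders in decreasing order of their reports. At equal reports, buyers precede sellers, buyers follow a uniformly random order drawn in advance, and sellers follow their indices. Maintain a graph $H$, initially consisting of all the sellers, and a maximum matching $M$ of $H$.

- When a buyer is processed, she *enters* $H$. If an augmenting path exists, use one to augment $M$.
- When a seller is processed, he *exits* $H$. If he is matched but inessential, first flip an alternating path to unmatch him. If he is essential, delete his edge from $M$.

Paths are chosen by a fixed rule that depends only on $H$, $M$, and the trader being processed. After each step, every unclosed edge of $M$ whose buyer is not safe is *closed*, at a price equal to the report just processed. The edge is *reduced* if its buyer entered in this very step. Every other closed edge trades at its closing price.

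**Lemma 2.5.** *For every tie-breaking order, CTR is DSIC and IR, and each buyer pays what her seller receives. Under truthful reports, the closed edges form a first-best matching. Moreover,*
$$\mathrm{OPT}=\int_{\mathbb R}\phi\bigl(\bar F_B(x),F_S(x)\bigr)\,dx.\tag{2.1}$$

## 3 Upper Bound: Logarithmically Many Sellers per Neighborhood Suffice

We first express the loss of CTR through critical traders. We then bound it on the complete graph, and finally on every thick network.

### 3.1 Decomposing Expected Gains From Trade

For $H=H(t,\lambda)$, let $A$, $Z$, $P$, and $C$ be the expected numbers of safe buyers, safe sellers, critical buyers, and complementary pairs. Each is a polynomial in $(t,\lambda)$ divisible by $t\lambda$. By Lemma 2.3(c), $P$ is also the expected number of critical sellers.

We use the Margulis–Russo identity. For any function $\psi$ of $H$,
$$\lambda\,\partial_\lambda\mathbb E\psi(H)=\sum_j\mathbb E[\psi(H)-\psi(H-j)],\tag{3.1}$$
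where $H-j=H$ if $j\notin H$. The same holds for $t$ and the buyers. Together with Lemma 2.3, it gives
$$\phi=A+Z+P,\qquad t\partial_t\phi=A+P,\qquad\lambda\partial_\lambda\phi=Z+P,\qquad P\le C=t\lambda\,\partial_t\partial_\lambda\phi.\tag{3.2}$$

Call a polynomial *monotone* if, on $[0,1]^2$, it is non-negative, non-decreasing in $t$, and non-increasing in $\lambda$. By Lemma 2.3(a), both
$$\partial_\lambda\phi=\sum_j\Pr[j\text{ essential}\mid j\in H]\qquad\text{and}\qquad Z/\lambda=\sum_j\Pr[j\text{ safe}\mid j\in H]$$
are monotone.

For a buyer quantile $t\in(0,1)$, define
$$y_t:=\inf\{x:F_B(x)\ge1-t\},\qquad\lambda_t:=F_S(y_t),\qquad e_t:=\mathbb E(y_t-s)^+=\int_{-\infty}^{y_t}F_S(x)\,dx .$$
Then $\int_0^1e_t\,dt<\infty$, and $e_t=0$ whenever $\lambda_t=0$. Stochastic dominance implies $t+\lambda_t\ge1$.

**Lemma 3.1.** *In every market,*
$$L:=\mathrm{OPT}-\mathrm{CTR}=\int_0^1\frac{P(t,\lambda_t)}{t\lambda_t}\,e_t\,dt.\tag{3.3}$$

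*Proof.* By Lemma 2.5, $L$ is the expected surplus of the reduced edges. Generate $b_i=y_{t_i}$ from independent uniform $t_i$, and let buyers enter in increasing order of $t_i$. This reproduces the random tie-breaking.

Given $t_i=t$, the graph just after $i$ enters is distributed as $H(t,\lambda_t)$ conditioned on containing $i$. She has a reduced edge exactly when she is critical in this graph. The probabilities of these events sum over $i$ to $P(t,\lambda_t)/t$.

Now condition on $G$, on all buyer quantiles, and on the identities and costs of the sellers who have exited. This determines the run so far, including $i$'s partner. The remaining costs are i.i.d. from $F_S$ conditioned on $s\le y_t$. Hence the reduced edge has expected surplus $e_t/\lambda_t$. ∎

The next lemma converts integrals over quantiles into integrals over prices.

**Lemma 3.2.** *For every monotone polynomial $\Gamma$,*
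$$\int_0^1(\partial_t\Gamma)(t,\lambda_t)\,e_t\,dt\le\int_{\mathbb R}F_S(x)\,\Gamma\bigl(\bar F_B(x),F_S(x)\bigr)\,dx .$$
*The right-hand side is also at least $\Gamma(t,\lambda_t)\,e_t$ for each $t$.*

*Proof.* We have $x<y_t$ if and only if $t<\bar F_B(x)$. In that case $\lambda_t\ge F_S(x)$, so
$$\chi(t):=\Gamma(t,\lambda_t)\le\Gamma(\bar F_B(x),F_S(x)).$$
Multiplying by $F_S(x)$ and integrating over $x<y_t$ proves the second claim.

Since $\lambda_t$ is non-increasing, $\chi$ is non-decreasing and $\chi'(t)\ge(\partial_t\Gamma)(t,\lambda_t)$ almost everywhere. Thus
$$\int_0^{\bar F_B(x)}(\partial_t\Gamma)(t,\lambda_t)\,dt\le\Gamma(\bar F_B(x),F_S(x)).$$
Multiply by $F_S(x)$, integrate over $x$, and apply Tonelli's theorem. ∎

For a population, fix $m$, let a subscript $k$ denote the number of sellers, and put
$$\Delta_k:=\mathrm{OPT}(m,k)-\mathrm{OPT}(m,k-1).$$
By (2.1) and Lemma 2.3(a), $\Delta_k$ is non-negative and non-increasing in $k$. Sellers are exchangeable, so (3.1) gives
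$$\lambda\partial_\lambda P_k=k(P_k-P_{k-1}),\qquad\int_{\mathbb R}F_S\cdot(\partial_\lambda\phi_k)(\bar F_B,F_S)\,dx=k\Delta_k.\tag{3.4}$$
Applying Lemma 3.2 to $\partial_\lambda\phi_k$ and using (3.2), we obtain
$$L_k\le\int_0^1\frac{C_k(t,\lambda_t)}{t\lambda_t}\,e_t\,dt\le k\Delta_k.\tag{3.5}$$

### 3.2 Warm-Up: The Complete Graph

For $m>n$, the decomposition already recovers the constant of [8], now with strong budget balance.

**Proposition 3.3.** *If $G$ is complete, $m>n$, and $F_B\succeq_{\rm FSD}F_S$, then $\mathrm{CTR}(m,n+2)\ge\mathrm{OPT}(m,n)$.*

*Proof.* Let $N=n+2$. Critical buyers and complementary pairs exist only when $H$ has the same number $\ell$ of buyers and sellers. There are then $\ell$ and $\ell^2$ of them, respectively. Hence, for $t,\lambda\in(0,1)$,
$$\frac{C_N}{P_N}=\frac{\sum_\ell\ell^2\binom m\ell\binom N\ell\theta^\ell}{\sum_\ell\ell\binom m\ell\binom N\ell\theta^\ell},\qquad\theta:=\frac{t\lambda}{(1-t)(1-\lambda)} .$$
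The ratio is non-decreasing in $\theta$. By Vandermonde's identity, at $\theta=1$ it equals $mN/(m+N-1)\ge N/2$. So $P_N\le2C_N/N$ whenever $t+\lambda\ge1$, with boundary cases following by continuity. By (3.3) and (3.5),
$$L_N\le2\Delta_N\le\Delta_N+\Delta_{N-1}=\mathrm{OPT}(m,N)-\mathrm{OPT}(m,n).\qquad∎$$

### 3.3 Generalization to Thick Networks

The following inequality replaces the binomial calculation, and is the main step of the paper.

**Lemma 3.4.** *In a $\delta$-thick market, let $\Gamma:=2\,\partial_\lambda\phi+Z/\lambda$. Then $\Gamma$ is monotone, $\Gamma\le3\,\partial_\lambda\phi$, and*
$$\delta\max(mt,n\lambda)\,P+\lambda\,\partial_\lambda P\le t\lambda\,\partial_t\Gamma.\tag{3.6}$$

*Proof.* The first two claims follow from Section 3.1. Let $D=\delta\max(mt,n\lambda)$. By thickness and Lemma 2.2, there is a fluid matching $f$ of size at least $\phi$ with all $f_{ij}\le1/D$. Every edge of $H$ has a safe endpoint or two critical endpoints. Therefore
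$$\phi\le\mathbb E\sum_{ij\in H}f_{ij}\le\mathbb E\sum_{ij\in H}f_{ij}\Bigl(\mathbb I[i\text{ safe}]+\mathbb I[j\text{ safe}]+\mathbb I[i,j\text{ critical}]\Bigr).\tag{3.7}$$
By Lemma 2.3(d), the third term contributes at most $C/D$.

For the first term, Lemma 2.3(a) gives
$$\mathbb I[i\text{ safe in }H]=\mathbb I[i\text{ safe in }H-j]+\mathbb I[i\text{ safe in }H\text{ but not in }H-j],$$
where being safe includes being present. Given $u_i$, the variable $f_{ij}\,\mathbb I[j\in H]$ is independent of $H-j$. So the first summand contributes
$$\sum_{i,j}\mathbb E\Bigl[\lambda\,\mathbb E[f_{ij}\mid u_i]\;\mathbb I[i\text{ safe in }H-j]\Bigr]\le\sum_i\mathbb E\Bigl[\mathbb I[i\text{ safe in }H]\cdot\lambda\sum_j\mathbb E[f_{ij}\mid u_i]\Bigr]\le A .$$
For the second summand, use $f_{ij}\le1/D$ and sum over all pairs $(i,j)$. By (3.1), its contribution is at most $\lambda\partial_\lambda A/D$.

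Symmetrically, the second term of (3.7) contributes at most $Z+t\partial_tZ/D$. Hence
$$\phi\le A+Z+\frac{\lambda\partial_\lambda A+t\partial_tZ+C}D .$$
By (3.2), $\phi-A-Z=P$ and $\lambda\partial_\lambda A=C-\lambda\partial_\lambda P$. Thus
$$DP+\lambda\partial_\lambda P\le2C+t\partial_tZ=t\lambda\,\partial_t\Gamma.\qquad∎$$

*Proof of Theorem 1.1.* Put $N=n+c$, $\gamma=\delta/5$, and
$$\mathrm{gain}:=\mathrm{OPT}(m,N)-\mathrm{OPT}(m,n)=\sum_{k=n+1}^N\Delta_k .$$
We must show that $L_N\le\mathrm{gain}$. Since $\Delta_k$ is non-increasing, $\Delta_k\le\mathrm{gain}/(k-n)$ for $n<k\le N$.

*Step 1: truncation.* Set $\tau=1$ if $c\le3m$, and $\tau=4/5$ otherwise. Let $L_k^\tau$ be the integral (3.3) restricted to $t<\tau$. If $\tau=4/5$, then $c>3n$, so $N/c\le4/3$. In that case $P_N\le\lambda\partial_\lambda\phi_N$, the second claim of Lemma 3.2, and (3.4) give
$$L_N-L_N^\tau\le N\Delta_N\int_{4/5}^1\frac{dt}t\le\frac43\ln\frac54\cdot\mathrm{gain}.$$
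So in both cases,
$$L_N-L_N^\tau\le0.3\,\mathrm{gain}.\tag{3.8}$$

*Step 2: the recursion.* For $t<\tau$ and $k\le N$, we claim that $\max(mt,k\lambda_t)\ge k/5$. If $t\le4/5$, this follows from $\lambda_t\ge1-t$. Otherwise $\tau=1$, so $k\le4m$ and $mt\ge k/5$.

By (3.6) and (3.4), at each such point $(t,\lambda_t)$,
$$\gamma kP_k+k(P_k-P_{k-1})\le t\lambda_t\,\partial_t\Gamma_k .$$
Multiply by $e_t/(t\lambda_t)$ and integrate over $t<\tau$. By Lemma 3.2, $\Gamma_k\le3\partial_\lambda\phi_k$, and (3.4), the right-hand side integrates to at most $3k\Delta_k$. Hence
$$(1+\gamma)L_k^\tau\le L_{k-1}^\tau+3\Delta_k.\tag{3.9}$$

*Step 3: solving the recursion.* Let $h=\lceil5/\delta\rceil\le6/\delta$. By (3.5),
$$L^\tau_{n+h}\le(n+h)\Delta_{n+h}\le(1+\delta n)\,\mathrm{gain}.$$
Iterating (3.9) from $n+h$ to $N$, and adding non-negative terms to the sum, gives
$$L_N^\tau\le(1+\gamma)^{h-c}(1+\delta n)\,\mathrm{gain}+3\sum_{k=n+1}^N(1+\gamma)^{k-N-1}\Delta_k .$$
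We have $\ln(1+\gamma)\ge\delta/6$ and $\delta(c-h)\ge19+6\ln(1+\delta n)$. So the first term is at most $e^{-19/6}\,\mathrm{gain}\le0.1\,\mathrm{gain}$.

In the second term, the weights increase with $k$ and sum to at most $1/\gamma$, while $\Delta_k$ is non-increasing. Chebyshev's sum inequality bounds this term by $3\,\mathrm{gain}/(\gamma c)\le0.6\,\mathrm{gain}$. Together with (3.8), this gives $L_N\le\mathrm{gain}$. ∎

## 4 Tightness: Impossibility of Recruiting Few Sellers

We now prove Theorem 1.2. Fix $\delta\in(0,1)$ and let $W\equiv\delta$. Implicit constants may depend on $\delta$. Set
$$Q=\ln^2n,\qquad q=Q/n,\qquad\eta=n^{-1/4},\qquad\varepsilon=n^{-1/2}.$$
A seller has cost $\eta$ with probability $q$, and otherwise is *cheap*, with cost $0$. A buyer has value $1$ with probability $q$, value $\varepsilon$ with probability $q$, and value $0$ otherwise. Then $F_B\succeq_{\rm FSD}F_S$.

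The next lemma says that, up to a factor of two, the first best leaves only isolated buyers unserved.

**Lemma 4.1.** *In the $(n,n)$ market with $n$ large, for all $t\le2q$ and $\lambda\ge1/2$,*
$$nt-\phi(t,\lambda)\le2nt(1-\delta\lambda)^n .$$

*Proof of Theorem 1.2.* Let $N=n+c$ and $\delta'=\delta(1-q)$. In the augmented market, a given buyer has no cheap neighbor with probability $\pi_0=(1-\delta')^N$. She has exactly one with probability $\pi_1=N\delta'(1-\delta')^{N-1}=O(n\pi_0)$. The bound on $c$ gives $(1-\delta')^n\le n^{1/5}\pi_0$.

Let $\Lambda:=\mathbb E\sum_ib_i-\mathrm{OPT}(n,n)$. Apply (2.1) and Lemma 4.1 separately on $(0,\eta)$ and $(\eta,1)$. Since $1-\delta\le(1-\delta')e^{-\delta q}$, for large $n$ we get
$$\Lambda\le4\eta Q(1-\delta')^n+2Q(1-\delta)^n\le Q\pi_0\,n^{1/5}\bigl(4\eta+2e^{-\delta Q}\bigr)\le\frac{Q\pi_0}2 .$$
Suppose that $\mathrm{GFT}_{\mathcal M}(n,N)\ge\mathrm{OPT}(n,n)$. Costs are non-negative, so
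$$\mathbb E\sum_ib_i(1-x_i^B)\le\Lambda\le\frac{Q\pi_0}2.\tag{4.1}$$

Let $\mathcal E_j$ be the event that seller $j$ is adjacent to a value-$1$ buyer who has no cheap neighbor other than possibly $j$. This event does not depend on $s_j$. Let
$$\mathcal E=\bigcup_j\bigl(\mathcal E_j\cap\{s_j=0\}\bigr),$$
the event that some value-$1$ buyer has exactly one cheap neighbor. We show that the mechanism has a deficit on $\mathcal E$.

*Sellers' receipts.* Fix everything except $s_j$. DSIC and IR give $p_j^S(0)\ge p_j^S(\eta)\ge\eta\,x_j^S(\eta)$. Receipts are non-negative by IR. Hence
$$\mathbb E\Bigl[\mathbb I[\mathcal E]\sum_jp_j^S\Bigr]\ge\sum_j\mathbb E\bigl[\mathbb I[\mathcal E_j,\,s_j=0]\,p_j^S\bigr]\ge\eta\,\frac{1-q}q\sum_j\mathbb E\bigl[\mathbb I[\mathcal E_j,\,s_j=\eta]\,x_j^S\bigr].$$
In expectation, $Q\pi_0$ buyers have value $1$ and no cheap neighbor. By (4.1), at least $Q\pi_0/2$ of them are served in expectation. Each is served by a distinct seller $j$ for whom $\mathcal E_j$ holds and $s_j=\eta$. Thus
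$$\mathbb E\Bigl[\mathbb I[\mathcal E]\sum_jp_j^S\Bigr]\ge\eta\,\frac{1-q}q\cdot\frac{Q\pi_0}2\ge\frac14n^{3/4}\pi_0.\tag{4.2}$$

*Buyers' payments.* Fix everything except $b_i$. IR gives $p_i^B(0)\le0$ and $p_i^B(\varepsilon)\le\varepsilon$. A value-$1$ buyer can report $\varepsilon$, so DSIC gives
$$p_i^B(1)\le\varepsilon+\bigl(1-x_i^B(\varepsilon)\bigr).$$
The values $1$ and $\varepsilon$ are equally likely. By (4.1), the terms $1-x_i^B(\varepsilon)$, summed over the value-$1$ buyers, therefore have expectation at most $Q\pi_0/(2\varepsilon)$.

Let $X$ be the number of buyers with positive value. A union bound over the buyer who witnesses $\mathcal E$ gives $\mathbb E[X\,\mathbb I[\mathcal E]]\le Q\pi_1(1+2Q)$. Therefore
$$\mathbb E\Bigl[\mathbb I[\mathcal E]\sum_ip_i^B\Bigr]\le\varepsilon Q\pi_1(1+2Q)+\frac{Q\pi_0}{2\varepsilon}=O\bigl(n^{1/2}\ln^4n\bigr)\,\pi_0 .$$
For large $n$ this is smaller than the bound in (4.2), contradicting WBB. ∎

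## 5 Extension to Fixed Graphs and Two-Sided Recruitment

Lemmas 3.1, 3.2, and 3.4 use neither stochastic dominance nor identically distributed locations. To apply them to a general market, we thin the sellers continuously instead of removing them one at a time.

*Proof of Theorem 1.3.* For all $t$ and $x$, either $t\ge\Pr[b\ge x]$, or $y_t\ge x$ and so $\lambda_t\ge F_S(x)$. Hence $\max(mt,n\lambda_t)\ge K$. For $\alpha\in[0,1]$, define
$$L(\alpha):=\int_0^1\frac{P(t,\alpha\lambda_t)}{t\lambda_t}\,e_t\,dt,\qquad V(\alpha):=\int_{\mathbb R}F_S\cdot(\partial_\lambda\phi)(\bar F_B,\alpha F_S)\,dx .$$
Then $L(\alpha)$ is a polynomial with $L(0)=0$ and $L(1)=\mathrm{OPT}-\mathrm{CTR}$. The function $V$ is non-increasing, and $\int_0^1V=\mathrm{OPT}$ by (2.1).

Apply (3.6) at $(t,\alpha\lambda_t)$, where the maximum is at least $\alpha K$. Multiply by $e_t/(\alpha t\lambda_t)$ and integrate. Lemma 3.2, applied to the monotone polynomial $(t,\lambda)\mapsto\Gamma(t,\alpha\lambda)$, gives
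$$\delta K\,L(\alpha)+L'(\alpha)\le3V(\alpha).$$
Integrating this inequality and applying Chebyshev's integral inequality yields
$$L(1)\le3\int_0^1e^{-\delta K(1-\alpha)}V(\alpha)\,d\alpha\le\frac3{\delta K}\,\mathrm{OPT}.$$

Under stochastic dominance, take $t=n/(m+n)$ and $x=y_t$. Then $\Pr[b\ge x]\ge t$ and $F_S(x)\ge1-t$, so $K\ge mn/(m+n)$. A fixed $d$-regular bipartite graph has $m=n$ and is $(d/n)$-thick by Lemma 2.2(a), so $\delta K\ge d/2$. ∎

*Proof of Theorem 1.4.* (a) Let $\rho=3/(\delta K)$. Generate the original market by choosing uniformly random subsets of $m$ buyers and $n$ sellers from the augmented market. Each vertex of a minimum vertex cover of the augmented graph $H(t,\lambda)$ is chosen with probability at most $1/(1+\rho)$. By König's theorem and (2.1),
$$\mathrm{OPT}(m,n)\le\frac{\mathrm{OPT}(m',n')}{1+\rho}.$$
The augmented market has volume at least $(1+\rho)K$. By Theorem 1.3, CTR obtains at least a $1-\frac\rho{1+\rho}=\frac1{1+\rho}$ fraction of $\mathrm{OPT}(m',n')$. When $m=n$ and $F_B\succeq_{\rm FSD}F_S$, we have $K\ge n/2$, so $\rho n\le6/\delta$.

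(b) In any graph, $\nu$ is at least the number of edges minus the number of pairs of adjacent edges. For $t+\lambda=1$, regularity therefore gives
$$\phi(t,\lambda)\ge\delta n^2t\lambda-n\binom n2\delta^2t\lambda(t+\lambda)\ge0.9\,\delta n^2t\lambda .$$
By (2.1), $\mathrm{OPT}(n,n)\ge0.15\,\delta n^2$.

For the mechanism, we use the virtual-surplus argument of [14]. Let $x_{ij}$ indicate that $i$ trades with $j$. By Myerson's payment identity and IR, the expected profit is at most $\mathbb E\sum x_{ij}(2b_i-1-2s_j)$. This quantity is non-negative by WBB. Adding half of it to the GFT gives
$$\mathrm{GFT}_{\mathcal M}\le2\,\mathbb E\sum_{ij\in G}\bigl(b_i-s_j-\tfrac14\bigr)^+=\frac9{64}\,\delta(n+c)^2 .$$
Finally, $c\le n/32$ and $\frac9{64}\bigl(\frac{33}{32}\bigr)^2<0.15$. ∎

## A Omitted Proofs from Section 2

*Proof of Lemma 2.2.* Let $M$ be a maximum matching of $H(t,\lambda)$, chosen by a fixed rule. Set $g_{ij}=\Pr[ij\in M\mid u_i,v_j,\ ij\in H]$, with $g_{ij}=0$ where $W=0$. The left-hand sides of the constraints in Definition 2.1 are then conditional probabilities of being matched, and the size is $\phi$.

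(a) Every fluid matching has size at most $\min(mt,n\lambda)$. In a $\delta$-regular market, the constant $g_{ij}=1/(\delta\max(mt,n\lambda))$ is feasible and has this size. If $W$ is increased to $W'$, multiply $g_{ij}$ by $W/W'$, with $0/0=0$.

(b) The fluid problem is a finite linear program. By symmetry it has an optimum with $g_{ij}=g$ for all $i,j$. For compatible locations $u,v$, the constraints imply $\lambda n\delta\,g(u,v)\le1$ and $tm\delta\,g(u,v)\le1$. ∎

*Proof of Lemma 2.3.* (a) We use Shapley's theorem [16]: in a bipartite graph, the marginal $\nu(H+z)-\nu(H)$ weakly decreases when a vertex is added on the side of $z$, and weakly increases when one is added on the opposite side. Apply it to $z$ and to its twin.

(b) By the same theorem, the twin's marginal in $H$ is at most its marginal in $H-z$, which is $\nu(H)-\nu(H-z)$. So safe vertices are essential. A matching of size $\nu(H)+1$ using the twin consists of a maximum matching of $H$ and an edge from the twin to a vertex that it misses. This proves the equivalence. If neither endpoint of an edge is safe, both are therefore essential, and so both are critical.

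(c) Let $M$ be the matching. One direction is (b). If $z$ is safe, take an $M$-augmenting path starting at its twin. If the path visits $z$, keep only the part from $z$ onward. Otherwise replace the twin by $z$. The result is an augmenting path for $M-zw$ that avoids $w$, so $w$ is inessential. The trichotomy now follows from (b).

(d) Fix a maximum matching $M$. For an edge $ij$ with critical endpoints, let $j^*$ be the partner of $i$ and $i^*$ the partner of $j$. Both are critical by (c). If $ij\in M$, consider $M-ij$. Otherwise consider $M-ij^*-i^*j+ij$. This matching has size $\nu(H)-1=\nu(H-i^*)$ and misses $i^*$ and $j^*$. So $(i^*,j^*)$ is complementary, and the map $ij\mapsto(i^*,j^*)$ is injective. ∎

*Proof of Lemma 2.5.* Each step keeps $M$ maximum in $H$. Buyers only enter and sellers only exit, so by Lemma 2.3(a) a buyer who is not safe never becomes safe.

*Closed edges are never rerouted.* Consider a previously matched buyer on a flipped path. The part of the path from her to its unmatched seller would be an augmenting path for her twin in the graph before the step. So she was safe, and her edge was not closed. Also, by Lemma 2.3(c), an essential seller's edge is already closed when he exits.

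A buyer can become matched only at her entry. She then stays matched until her closed edge is deleted, which happens eventually because all sellers exit. Hence the closed edges form a matching $M^*$. After every step, the buyers matched in $M$ are exactly the buyers of $H$ whose $M^*$-partner is in $H$. So $M^*$ has $\nu(H)$ edges inside $H$.

*Individual rationality and efficiency.* Both endpoints of an edge are in $H$ when it closes, so its price lies between their reports. This gives IR, and budget balance holds by construction.

For a price $x$ different from all reports, let $G_x$ be the graph induced by the buyers above $x$ and the sellers below $x$. It is the graph $H$ at the moment the clock passes $x$. The GFT of $M^*$ is therefore
$$\int\#\{ij\in M^*:s_j<x<b_i\}\,dx=\int\nu(G_x)\,dx .$$
Since $b_i-s_j\le\int\mathbb I[s_j<x<b_i]\,dx$, no matching has larger GFT. Taking expectations gives (2.1).

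*Sellers' incentives.* Fix the other reports, and consider the run in which seller $j$ exits last. Under any report, the run agrees with this one until he exits. In the reference run, at most one edge incident to $j$ is closed. If there is none, or if it is reduced, he cannot trade. Otherwise he trades at its closing price exactly when he exits after the step that closes it. This is a take-it-or-leave-it offer that does not depend on his report.

*Buyers' incentives.* Fix the reports other than $b_i$. Let $H^\ell$ be the graph after processing the first $\ell$ other traders, with $i$ added. Let $k$ be the least index for which $i$ is not safe in $H^k$. It exists because the last graph has no sellers.

If $i$ enters before the $k$-th other trader, she is safe at entry and hence matched. Her edge closes at that trader's step, and she trades at a price equal to that trader's report. If she enters later, or if $k=0$, she is unmatched or her edge is reduced. So she too faces a price that does not depend on her report. ∎

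## B Omitted Proof from Section 4

*Proof of Lemma 4.1.* The quantity $nt-\phi$ is the expected number of buyers missed by a maximum matching of $H(t,\lambda)$. Each missed buyer, together with the buyers reachable from her by alternating paths, forms a set of some size $k$ with $k-1$ neighbors. Different missed buyers give different sets.

A given seller fails to be a neighbor in $H$ of a given $k$-set with probability $\omega_k=1-\lambda+\lambda(1-\delta)^k$, independently across sellers. Sets with $k=1$ contribute $nt\,\omega_1^n=nt(1-\delta\lambda)^n$. Since $\omega_k\le\omega_2$ for $k\ge2$, the other sets contribute at most
$$\sum_{k=2}^n\binom nkt^k\binom n{k-1}\omega_2^{\,n-k+1}\le nt\,\omega_2^n\sum_{\ell\ge1}\frac{(n^2t/\omega_2)^\ell}{(\ell!)^2}\le nt\,\omega_2^n\exp\bigl(2n\sqrt{t/\omega_2}\bigr).$$
As $t\le2q=o(1)$ and $\omega_2\ge(1-\delta)^2$, the exponential factor is $e^{o(n)}$. On the other hand,
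$$\omega_2=\omega_1-\lambda\delta(1-\delta)\le\omega_1\bigl(1-\delta(1-\delta)/2\bigr).$$
So for large $n$, the sets with $k\ge2$ contribute at most $nt\,\omega_1^n$. ∎
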